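\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\by}{\mathbf{y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\se}{\sigma_\varepsilon}
\DeclareMathOperator{\KL}{KL}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Sharp control of maximum likelihood estimates in mixed meta-models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regression function of a non-linear mixed model is often the output of an expensive solver. Replacing it by a Gaussian process emulator gives a simple, an intermediate or a complete mixed meta-model, according to how much of the emulator covariance is kept. The available guarantee for these models compares likelihoods at a fixed data set and requires bounded random effects. In this work the maximum likelihood estimates themselves are compared, for Gaussian random effects. For the simple and intermediate meta-models, the distance to the exact estimate is bounded uniformly in the number $N$ of individuals and simultaneously over all designs. With $n_D$ runs of the solver in dimension $d$, a Mat\'ern kernel of regularity $\nu$ and the usual plug-in variance, this distance is at most of order $n_D^{-\nu/d-1/2}$, and no deterministic method achieves a better order. The complete meta-model has the same rate as long as $N=O(n_D^{3+4\nu/d})$, but it admits no bound uniform in $N$. In an example with emulator variance $\sigma^2$, we prove that it is consistent when $N\sigma^{10}/n_D^6\to0$ and inconsistent when $N\sigma^{10}/n_D^6\to\infty$.
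\end{abstract}

\section{Introduction}

Non-linear mixed models describe repeated measurements through a regression function $f$ and individual parameters drawn from a population distribution. When $f$ solves a differential equation, maximizing the likelihood with the SAEM-MCMC algorithm \citep{KL05} requires a very large number of calls to a solver. \citet{BBS15} proposed to run the solver only on a design $D$ of $n_D$ points and to replace $f$ by a Gaussian process conditioned on these runs. They obtained three mixed meta-models. Their main result (Propositions 3 and 4 of that paper) bounds the difference between each approximate likelihood and the exact one by
\begin{equation}\label{eq:old}
C_y\,n_{tot}\,\se^{-n_{tot}-2}\,G_K(a_D).
\end{equation}
Here $n_{tot}$ is the number of observations, $\se^2$ is the residual variance, $C_y$ depends on the data, and $G_K(a_D)$ bounds the point-wise interpolation error in terms of the covering distance $a_D$. They add that closeness of the maximizers follows under conditions on the Hessian matrices, as in \citet{DS07}. The bound (\ref{eq:old}) assumes compactly supported individual parameters, whereas these are Gaussian in the model. It also does not say how $n_D$ should grow with the number $N$ of individuals.

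\medskip
Sharper results have since been obtained for Bayesian inverse problems. For a Mat\'ern kernel of regularity $\nu$ on a compact subset of $\R^d$, \citet{ST18} bound the Hellinger error of the posterior by $a_D^{\nu+d/2}$ when the emulator mean is used, and by $a_D^{\nu}$ when the emulator is integrated out. \citet{LST18}, \citet{T20} and \citet{HSTZ23} treat general random surrogates, estimated hyper-parameters and weighted norms. We borrow from these works the use of an $L^2$ error, but their data are fixed and their constants depend on them. Growing samples are considered by \citet{AGH09}, \citet{O17} and \citet{GHOW19}, who deduce properties of an approximate maximum likelihood estimate from an assumed uniform accuracy of the likelihood or of the score. Such an accuracy is what has to be established here. The complete meta-model raises a further difficulty, since all individuals share one random function and the data therefore update the emulator. Undesirable effects of this feedback are discussed by \citet{LBB09} and \citet{RDH26}. We know of no large-sample result for this model.

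\medskip
Our objective is to control the three estimates jointly in $N$ and $n_D$, with Gaussian random effects. We first show that the maximum likelihood estimate moves by at most a constant times the weighted $L^2$ perturbation of $f$, with a constant free of $N$. This holds for all perturbations at once, so that the design may be built from the data. For a Mat\'ern kernel we obtain the order $n_D^{-\nu/d-1/2}$, where $G_K(a_D)$ is of order $n_D^{-\nu/d}$, and we prove that this order is optimal. We then bound the error of the complete meta-model. This bound contains a term that increases with $N$, and an example shows that the term is real: the estimate ceases to be consistent at the very order of $N$ at which the bound ceases to vanish.

\medskip
Sections \ref{sec:model} and \ref{sec:meta} set out the mixed model and the emulator. Section \ref{sec:three} compares the likelihoods. The main result, Proposition \ref{prop:main}, is stated in Section \ref{sec:mle} together with the rates and their optimality. Section \ref{sec:example} is devoted to the example and Section \ref{sec:conclusion} to remaining questions. All proofs are in the Appendix.

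\section{Mixed model and notations}\label{sec:model}

Each individual $i=1,\dots,N$ is observed at times $t_1,\dots,t_n$, which need not be distinct, and $n_{tot}=Nn$. For a function $g(t,\psi)$ we write $g(\psi)=(g(t_j,\psi))_{j\le n}\in\R^n$. The model is
\[
y_i=f(\psi_i)+\se\varepsilon_i,\qquad \psi_i\sim\cN(\mu,\Omega)\ \text{in }\R^d,\qquad \varepsilon_i\sim\cN(0,I_n),
\]
with all variables independent. The parameter $\theta=(\mu,\Omega,\se^2)$ ranges over a compact set $\Theta\subset\R^q$ on which $\Omega$ is positive definite and $\se>0$. Let $\pi_\theta$ and $\varphi_\theta$ be the densities of $\cN(\mu,\Omega)$ and $\cN(0,\se^2I_n)$. For any measurable regression function $g$, set
\[
p_g(y;\theta)=\int\varphi_\theta(y-g(\psi))\,\pi_\theta(\psi)\,d\psi,\qquad
\ell_g(\theta)=\frac1N\sum_{i=1}^N\log p_g(y_i;\theta),
\]
and let $\hat\theta_g$ be any maximizer of $\ell_g$ on $\Theta$. The exact likelihood of $\by=(y_1,\dots,y_N)$ is $p(\by;\theta)=e^{N\ell_f(\theta)}$, and the exact estimate is $\hat\theta=\hat\theta_f$.

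Errors are measured in the norms $\|h\|_k=(\int|h|^k\rho)^{1/k}$, where $\rho$ is a probability density on $\R^d$. We use two assumptions.
\begin{itemize}
\item[(H1)] The function $f$ is continuous and $|f(\psi)|\le Ce^{C|\psi|}$. Moreover $\pi_\theta(\psi)\le Ce^{-c|\psi|^2}\rho(\psi)$ for all $\theta$ in a neighborhood of $\Theta$.
\item[(H2)] The $y_i$ are independent with density $p_0=p_f(\cdot\,;\theta_0)$, where $\theta_0$ is interior to $\Theta$. No other $\theta\in\Theta$ gives this density, and the Fisher information at $\theta_0$ is invertible.
\end{itemize}
Both $\rho\propto e^{-|\psi|}$ and a wide enough Gaussian density satisfy (H1). Assumption (H2) concerns the exact model only. Unless otherwise stated, $c$ and $C$ are positive constants that may change from line to line and depend neither on $N$, nor on the data, nor on the design.

\section{Meta-model}\label{sec:meta}

\subsection{Conditioned Gaussian process}

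The design $D$ is a set of $n_D$ values of $\psi$, and one run of the solver returns $f(\psi)$. We take a Gaussian process indexed by $(t,\psi)$, with a given trend and covariance $\sigma^2K$, where $\sigma>0$ and $K$ is a continuous, strictly positive definite correlation function. Conditioning on the runs gives the process $F=m_D+r$. The function $m_D$ is the Kriging mean, and $r$ is centered Gaussian with variance $\sigma^2P_D(t,\psi)^2$. We denote by $\Pi$ the law of $F$, by $\sigma^2T_D$ the covariance operator of $r$ in $L^2(\rho;\R^n)$, and by $e_D=f-m_D$ the error of the mean.

\subsection{Kernel interpolation}

Let $\cH_K$ be the reproducing kernel Hilbert space of $K$, with norm $\|\cdot\|_K$, and let $\cH_D$ be the subspace of functions vanishing on $D$. If $f$ minus the trend belongs to $\cH_K$, then $e_D$ is its orthogonal projection on $\cH_D$. For $u\ge0$ define
\[
V_u(\psi)=\sum_{j=1}^n\sup\big\{k(t_j,\psi)^2:\ k\in\cH_D,\ \|k\|_K^2+u\|k\|_2^2\le1\big\},
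\]
so that $V_0(\psi)=\sum_jP_D(t_j,\psi)^2$. The design enters our bounds through three quantities:
\begin{gather*}
\epsilon_D=\sup\{\|k\|_2:\ k\in\cH_D,\ \|k\|_K\le1\},\qquad \tau_D=\|V_0\|_2,\\
\gamma_{N,D}=\inf_{u\ge0}\Big\{\log\det(I+uT_D)+N\sigma^4\int V_u^2\,\pi_{\theta_0}\Big\}.
\end{gather*}
The largest eigenvalue of $T_D$ is $\epsilon_D^2$ and its trace is $\int V_0\rho$. Hence, if $P_D\le G_K(a_D)$ on a set $\mathcal X$,
\begin{equation}\label{eq:compare}
\epsilon_D^2\le\tau_D\le n\big\{G_K(a_D)^2+\rho(\mathcal X^c)^{1/2}\big\}.
\end{equation}

For explicit rates we emulate distinct times independently, with the same kernel in $\psi$. The \emph{Mat\'ern setting} is the following. The kernel has regularity $\nu>0$, so that its space is $H^s(\R^d)$ with $s=\nu+d/2$. The trend is zero, $f\in\cH_K$ and $\rho\propto e^{-|\psi|}$. For an integer $M\ge1$, the design $D_M$ is obtained by cutting each cube $z+[0,1]^d$, $z\in\mathbb Z^d$, into $m_z^d$ equal cubes, with $m_z=\lfloor Me^{-|z|/(5s)}\rfloor$, and taking their centers (none if $m_z=0$). It has $n_D\asymp M^d$ points. A related splitting of an unbounded domain is used for quadrature by \citet{KOG21}.

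\begin{proposition}\label{prop:design}
In the Mat\'ern setting with $D=D_M$,
\[
\epsilon_D\le Cn_D^{-s/d},\qquad \tau_D\le Cn_D^{-2\nu/d},\qquad \gamma_{N,D}\le C(N\sigma^4)^{d/(4\nu+d)}.
\]
For the Gaussian kernel and a Gaussian $\rho$, there are grids such that $\epsilon_D^2\le\tau_D\le C\exp(-cn_D^{1/d})$.
\end{proposition}

The variance is usually estimated by maximum likelihood from the runs. This plug-in variance equals $\|m_D\|_K^2$ divided by the number of interpolated values \citep[see][]{KWTOS20}. In the Mat\'ern setting, $c(\|f\|_2-\|e_D\|_2)\le\|m_D\|_K\le\|f\|_K$. The plug-in variance therefore satisfies $\sigma^2\asymp1/n_D$ on $D_M$ for large $M$, provided $f\neq0$.

\section{Likelihoods of the three mixed meta-models}\label{sec:three}

The models of \citet{BBS15} can be written as follows. The \emph{simple} meta-model replaces $f$ by $m_D$. The \emph{intermediate} meta-model replaces $f(\psi_i)$ by $m_D(\psi_i)+\bar r(\psi_i,\xi_i)$, where $\bar r(\psi,\xi)=(\sigma P_D(t_j,\psi)\xi_j)_{j\le n}$ and the $\xi_i\sim\cN(0,I_n)$ are independent. The \emph{complete} meta-model replaces $f$ by one draw of $F$, common to all individuals. We allow a regression function to depend on $\xi$, in which case every integral in $\psi$ includes the expectation in $\xi$. The three likelihoods are then
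\[
\tilde p_D(\by;\theta)=e^{N\ell_{m_D}(\theta)},\qquad
\bar p_D(\by;\theta)=e^{N\ell_{m_D+\bar r}(\theta)},\qquad
p_D(\by;\theta)=\int e^{N\ell_F(\theta)}\,d\Pi(F).
\]
Let $\tilde\theta_D$, $\bar\theta_D$ and $\hat\theta_D$ be maximizers of these functions on $\Theta$.

\begin{proposition}\label{prop:lik}
For all $\by$ and $\theta$,
\begin{align}
(2\pi\se^2)^{n_{tot}/2}\,|p-\tilde p_D|&\le\frac{\sqrt N}{\se}\Big(\int|e_D|^2\pi_\theta\Big)^{1/2},\label{eq:pt1}\\
(2\pi\se^2)^{n_{tot}/2}\max\{|p_D-\tilde p_D|,|\bar p_D-\tilde p_D|\}&\le\frac{N\sigma^2}{2\se^2}\int V_0\,\pi_\theta.\label{eq:pt2}
\end{align}
Under (H1), uniformly in $\theta\in\Theta$,
\begin{gather*}
\int|p-\tilde p_D|\,d\by\le C\sqrt N\,\|e_D\|_2,\qquad
\int|p-\bar p_D|\,d\by\le C\sqrt N\,(\|e_D\|_2+\sigma^2\tau_D),\\
\int|p-p_D|\,d\by\le C\sqrt N\,(\|e_D\|_2+\sigma\epsilon_D+\sigma^2\tau_D).
\end{gather*}
\end{proposition}

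Inequalities (\ref{eq:pt1}) and (\ref{eq:pt2}) are elementary. They remove from (\ref{eq:old}) the compact support and the constant $C_y$. The second one is quadratic in $P_D$, a fact implicit in the proof of \citet{BBS15}. The last three inequalities bound the mean relative error of the likelihoods, and contain no factor exponential in $N$.

\section{Convergence of the approximate maximum likelihood estimates}\label{sec:mle}

\subsection{Distance to the exact estimate}

The likelihoods are only guaranteed to be close when the emulation error is small compared to $N^{-1/2}$. Our main result has no such restriction.

\begin{proposition}\label{prop:main}
Assume (H1) and (H2).
\begin{itemize}
\item[(i)] There are a constant $C$ and an almost surely finite $N_0$ such that
\[
|\hat\theta_g-\hat\theta|\le C\|g-f\|_2\qquad\text{for all $N\ge N_0$ and all $g$.}
\]
For $N\ge N_0$, simultaneously for all designs, kernels, trends and variances,
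\[
|\tilde\theta_D-\hat\theta|\le C\|e_D\|_2,\qquad |\bar\theta_D-\hat\theta|\le C(\|e_D\|_2+\sigma^2\tau_D).
\]
\item[(ii)] Let the emulator depend on $N$ in any non-random way, with $e_D\in\cH_K$, and set $\delta_D=(\|e_D\|_K+\sigma)\epsilon_D+\sigma^2\tau_D$. For every $\eta\in(0,1]$, as $N\to\infty$,
\[
|\hat\theta_D-\hat\theta|=O_P\Big(\delta_D+\sigma\epsilon_D\big\{(N\sigma^2\epsilon_D^2)^\eta+\gamma_{N,D}\big\}^{1/2}\Big).
\]
In particular $|\hat\theta_D-\hat\theta|=O_P(\delta_D)$ if $N\sigma^2\epsilon_D^2$ is bounded.
\end{itemize}
\end{proposition}

Part (i) does not require $f$ to belong to $\cH_K$. It also applies to a design enriched during the estimation, as in \citet{GHLSV18}.

\subsection{Rates and optimality}

\begin{proposition}\label{prop:rate}
Consider the Mat\'ern setting and assume (H2).
\begin{itemize}
\item[(i)] Let $D=D_M$ and $c/n_D\le\sigma^2\le C$. For $N\ge N_0$,
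\[
|\tilde\theta_D-\hat\theta|\le Cn_D^{-s/d},\qquad |\bar\theta_D-\hat\theta|\le C\big(n_D^{-s/d}+\sigma^2n_D^{-2\nu/d}\big).
\]
For non-random sequences $M$ and $\sigma$, as $N\to\infty$,
\[
|\hat\theta_D-\hat\theta|=O_P\Big(n_D^{-s/d}\big\{1+\sigma(N\sigma^4)^{d/(8\nu+2d)}\big\}+\sigma^2n_D^{-2\nu/d}\Big).
\]
\item[(ii)] There are $c>0$ and an almost surely finite $N_1$ with the following property. For all $N\ge N_1$ and every design $D$ with $n_D\ge1$, some $h\in\cH_D$ with $\|h\|_K\le1$ satisfies
\[
|\hat\theta_{f+h}-\hat\theta_f|\ge c\,n_D^{-s/d}.
\]
\end{itemize}
\end{proposition}

With the plug-in variance, the simple and intermediate estimates are thus within order $n_D^{-s/d}=n_D^{-\nu/d-1/2}$ of $\hat\theta$ for all large $N$. So is the complete one when $N=O(n_D^{3+4\nu/d})$. If $n_D/N^{d/(2\nu+d)}\to\infty$, all three differ from $\hat\theta$ by $o_P(N^{-1/2})$ and inherit its efficiency.

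Part (ii) shows that the order cannot be improved. Take any deterministic method that uses $\by$ and $n_D$ runs, possibly chosen one after the other, and let $D$ be the points it selects for $f$. It selects the same points and returns the same value for $f+h$. It therefore misses the exact estimate by at least $cn_D^{-s/d}/2$ for one of the two functions.

\section{A consistency threshold for the complete mixed meta-model}\label{sec:example}

It remains to decide whether the growth in $N$ of the bound on $\hat\theta_D$ is due to the proof. We take $d=1$ and three measurements at times $(t_1,t_2,t_2)$, the last two being duplicates of a baseline:
\[
f(t_1,\psi)=e^{-\psi^2},\qquad f(t_2,\psi)=0,\qquad \theta_0=(1,1,1),\qquad \Theta=[\tfrac12,2]\times[\omega^2,2]\times[\tfrac12,2].
\]
We use the Mat\'ern setting with $\nu=1/2$, that is the kernel $e^{-|\psi-\psi'|}$, and $D=D_M$. The function $f$ is bounded, smooth and belongs to $\cH_K$.

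\begin{proposition}\label{prop:threshold}
This model satisfies (H1) and (H2). If $\omega>0$ is a small enough constant, then for non-random sequences $M\ge1$ and $\sigma\le1$, as $N\to\infty$:
\begin{itemize}
\item[(i)] if $\sigma^2\ge c/n_D$ and $N\sigma^{10}/n_D^6\to0$, then $\hat\theta_D\to\theta_0$ in probability;
\item[(ii)] if $N\sigma^{10}/n_D^6\to\infty$, then with probability tending to one, every maximizer of $p_D(\by;\cdot)$ has $\Omega<1/2$.
\end{itemize}
\end{proposition}

The threshold is $N\asymp n_D^6$ for a fixed variance and $N\asymp n_D^{11}$ for the plug-in variance. In particular, for any fixed $M$, however large, $|\hat\theta_D-\hat\theta|\ge1/2-o_P(1)$, while the two other estimates stay within $C/n_D$ of $\hat\theta$. The proof shows why. A large sample forces $F(t_2,\cdot)$ to be nearly zero wherever the $\psi_i$ lie. This event is more probable under $\Pi$ when the $\psi_i$ occupy a smaller region, and the gain eventually exceeds the cost of distorting $F(t_1,\cdot)$.

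\section{Concluding remarks}\label{sec:conclusion}

The two meta-models that keep the individuals independent are the cheapest to fit, and they are also the only ones whose accuracy is uniform in the sample size. The failure of the complete meta-model occurs in our example at very large $N$, and does not contradict (\ref{eq:old}), which concerns fixed data.

Our results are about global maximizers on a compact set, and not about the convergence of SAEM. The observation times are common to all individuals, and the constants depend on $n$ and $\Theta$. We have shown that the dependence on $N$ in Proposition \ref{prop:rate} gives the right consistency threshold only for $d=1$ and $\nu=1/2$, and we do not claim that the term $\sigma^2\tau_D$ is always necessary.

\section*{Appendix}

\subsection*{Proof of Proposition \ref{prop:design}}

We use the following sampling inequality \citep{ALT07}. If $Q$ is a unit cube, $s>d/2$, and $k\in H^s(Q)$ vanishes on a set of small enough covering distance $a$, then $\|k\|_{L^2(Q)}\le Ca^s\|k\|_{H^s(Q)}$ and $\|k\|_{L^\infty(Q)}\le Ca^{\nu}\|k\|_{H^s(Q)}$. On the cube $z+[0,1]^d$ these bounds hold with $a=(1+m_z)^{-1}\le M^{-1}e^{|z|/(5s)}$; for small $m_z$ they reduce to the Sobolev embedding. Hence
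\[
\epsilon_D^2\le CM^{-2s}\sum_ze^{-3|z|/5},\qquad \tau_D^2\le CM^{-4\nu}\sum_ze^{-|z|/5}.
\]

Let $T_\emptyset$ be the operator for the empty design. Since $T_\emptyset-T_{D_M}$ has rank at most $CM^d$ and $\|T_{D_M}\|\le CM^{-2s}$ for every $M$, the $j$th eigenvalue of $T_\emptyset$ is at most $Cj^{-2s/d}$. As $T_D\preceq T_\emptyset$,
\begin{equation}\label{eq:logdet}
\log\det(I+uT_D)\le\log\det(I+uT_\emptyset)\le\int_0^\infty\log(1+Cux^{-2s/d})\,dx=Cu^{d/(2s)}.
\end{equation}
The Gagliardo--Nirenberg inequality $\|k\|_{L^\infty(Q)}\le C\|k\|_{L^2(Q)}^{\nu/s}\|k\|_{H^s(Q)}^{1-\nu/s}$ gives $V_u(\psi)\le C(e^{|\psi|}/u)^{\nu/s}$. Thus $\gamma_{N,D}\le C(u^{d/(2s)}+N\sigma^4u^{-2\nu/s})$, and we choose $u^{(4\nu+d)/(2s)}=N\sigma^4$.

For the kernel $e^{-\phi|\psi-\psi'|^2}$, take a product grid of $M^d$ points in $\mathcal X=[-a\sqrt M,a\sqrt M]^d$. When $d=1$, a function $k$ of the unit ball satisfies $|k^{(M)}|^2\le\phi^M(2M)!/M!\le(4\phi)^MM!$. If it vanishes on the grid, the Lagrange remainder formula gives $|k|\le(4a\sqrt{e\phi})^M\le e^{-M}$ on $\mathcal X$ for small $a$. For general $d$, $1-P_D^2$ is the product of its one-dimensional versions, so $P_D^2\le de^{-2M}$ on $\mathcal X$. We conclude with (\ref{eq:compare}). \hfill$\Box$

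\subsection*{Perturbation of the regression function}

Let $b(y)=1+|y|^2$, and let $\E_g[\,\cdot\,|y]$ be the expectation under the density of $\psi$ proportional to $\varphi_\theta(y-g(\psi))\pi_\theta(\psi)$. We first bound conditional moments by $\log(1/p_g)$, a device familiar for Gaussian mixtures \citep{JZ09}. Put $Y=|\psi|^2+|y-g(\psi)|^2$. For small $c$ we have $\E_g[e^{cY}|y]\le C/p_g(y;\theta)$. Jensen's inequality and (H1) give
\begin{equation}\label{eq:logp}
-C\le-\log p_g(y;\theta)\le C\{b(y)+\|g-f\|_2^2\}.
\end{equation}
Markov's inequality then yields, for every $k\ge1$,
\begin{equation}\label{eq:mom}
\E_g[Y^k|y]\le C_k\{b(y)+\|g-f\|_2^2\}^k.
\end{equation}

Fix a finite set $\mathcal R$ of polynomials $R(\psi,x)\ge1$ which contains $1$ and whose span contains all polynomials of degree at most $4$. One may take $1$, $1+v^2$ and $1+(1+v)^2$ for the monomials $v$ of degree at most $4$. Define
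\[
S_g^R(y,\theta)=\Big(\int R(\psi,y-g(\psi))\,\varphi_\theta(y-g(\psi))\,\pi_\theta(\psi)\,d\psi\Big)^{1/2},\qquad
\Delta(g)=\max_{R\in\mathcal R}\ \sup_{y,\,\theta\in\Theta}|S_g^R-S_f^R|.
\]
Note that $S_g^1=\sqrt{p_g}$ and that $\Delta$ does not depend on the data.

\begin{lemma}\label{lem:exp}
Assume (H1).
\begin{itemize}
\item[(a)] $|\Delta(g)-\Delta(g')|\le C\|g-g'\|_2$.
\item[(b)] There are functions $w^R_{y,\theta}$ of $\psi$ alone such that, with the inner product of $L^2(\rho)$,
\[
|S^R_{f+h}-S^R_f-\langle w^R_{y,\theta},h\rangle|\le C\|h\|_4^2,\qquad
\|\partial^\alpha_{y,\theta}w^R_{y,\theta}\|_2\le C_{\alpha,k}\,b(y)^{-k}\quad\text{for all }\alpha,k.
\]
\item[(c)] Fix $\theta$. Let $Ah(y)=\langle w^1_{y,\theta},h\rangle$ and $X_h=\log(p_{f+h}/p_f)$. With $C$ depending only on $n$ and $\se$,
\[
\int(\sqrt{p_{f+h}}-\sqrt{p_f})^2dy+\int(X_h^2-X_h)\,p_f\,dy\le C\Big(\|Ah\|^2_{L^2(dy)}+\int|h|^4\pi_\theta\Big).
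\]
\end{itemize}
All constants depend on $f$ only through the growth bound in (H1).
\end{lemma}

\begin{proof}
Let $\chi(\psi,x)=\{R(\psi,x)\varphi_\theta(x)\pi_\theta(\psi)\}^{1/2}$, so that $S_g^R$ is the $L^2(d\psi)$ norm of $\chi(\psi,y-g(\psi))$. Since $R\ge1$, all derivatives of $\log\chi$ in $(x,\theta)$ are bounded by polynomials. By (H1), $\chi$ times any polynomial is bounded by $Ce^{-c(|\psi|^2+|x|^2)}\sqrt\rho$. In particular $|\nabla_x\chi|\le C\sqrt\rho$, which proves (a).

Write $\chi_0=\chi(\psi,y-f(\psi))$, $S=S_f^R$, and $\|\cdot\|$ for the norm of $L^2(d\psi)$. Taylor's formula gives
\[
\chi(\psi,y-f-h)=\chi_0(1+Z)+\varrho,\qquad Z=-h\cdot\nabla_x\log\chi(\psi,y-f),
\]
with $|\varrho|+\chi_0Z^2\le C|h|^2\sqrt\rho$. By the Cauchy--Schwarz inequality and $\sqrt{S^2+x}\le S+x/(2S)$,
\[
0\le\|\chi_0(1+Z)\|-S-\frac1S\int\chi_0^2Z\,d\psi\le\frac{\|\chi_0Z\|^2}{2S}\le\frac12\|\chi_0Z^2\|.
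\]
With $w^R_{y,\theta}=-\nabla_x(\chi^2)(\psi,y-f)/(2S\rho)$, we obtain
\begin{equation}\label{eq:rem}
|S^R_{f+h}-S-\langle w^R_{y,\theta},h\rangle|\le\|\varrho\|+\tfrac12\|\chi_0Z^2\|\le C\|h\|_4^2.
\end{equation}
By (\ref{eq:mom}) and $S^2\ge p_f$, each derivative of $1/S$ is bounded by $Cb(y)^C/S$. Hence
\[
|\partial^\alpha w^R_{y,\theta}|\le Cb(y)^C\,\frac{\chi_0}{S\sqrt\rho}\ \sup_\psi e^{-c(|\psi|^2+|y-f(\psi)|^2)}.
\]
The fraction has norm one in $L^2(\rho)$. The supremum decreases faster than any power of $|y|$, because either $|y-f(\psi)|\ge|y|/2$ or $|\psi|\ge c\log|y|-C$. This proves (b).

For (c) take $R=1$, so that $Z=h\cdot(y-f)/(2\se^2)$ and $Ah=\sqrt{p_f}\,\E_f[Z|y]$. Integrating first in $y$, with the integral form of $\varrho$, we get $\iint(\varrho^2+\chi_0^2Z^4)\,dy\,d\psi\le C\int|h|^4\pi_\theta$. The first inequality in (\ref{eq:rem}) then bounds the Hellinger term. Next, by Jensen's inequality,
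\[
X_h=\log\E_f\big[e^{2Z-|h|^2/(2\se^2)}\,\big|\,y\big]\ge\frac{2Ah}{\sqrt{p_f}}-\frac{\E_f[|h|^2|y]}{2\se^2},
\]
which gives the required bound for $\int(X_h)_-^2\,p_f$. We conclude from $\int e^{X_h}p_f=1$ and the inequality $x^2+e^x-1-x\le\frac32x_-^2+6(e^{x/2}-1)^2$.
\end{proof}

We apply this lemma to $\bar r$ and $r$. A centered Gaussian vector $G$ satisfies $\E|G|^4\le3(\E|G|^2)^2$, so $\|\bar r\|_4^4$ and $\E\|r\|_4^4$ are at most $3\sigma^4\tau_D^2$. The linear term vanishes for $\bar r$, which is centered in $\xi$. For $r$ we have $\E\langle w,r\rangle^2\le\sigma^2\epsilon_D^2\|w\|_2^2$. The estimates in (b) hold on a neighborhood of $\Theta$, so the embedding of $W^{n+q+1,1}$ in $L^\infty$ gives
\[
\E\sup_{y,\theta}|\langle w^R_{y,\theta},r\rangle|\le C\sigma\epsilon_D\sum_{|\alpha|\le n+q+1}\iint\|\partial^\alpha w^R_{y,\theta}\|_2\,dy\,d\theta\le C\sigma\epsilon_D.
\]
Using (a) to pass from $f$ to $m_D$, we obtain
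\begin{equation}\label{eq:Delta}
\Delta(m_D+\bar r)\le C(\|e_D\|_2+\sigma^2\tau_D),\qquad
\int\Delta(F)\,d\Pi\le C(\|e_D\|_2+\sigma\epsilon_D+\sigma^2\tau_D).
\end{equation}

\subsection*{Proof of Proposition \ref{prop:lik}}

On $\R^{n_{tot}}$, the function $x\mapsto e^{-|x|^2/(2\se^2)}$ has gradient bounded by $1/\se$ and Hessian bounded by $1/\se^2$ in operator norm. The first bound gives (\ref{eq:pt1}). The second gives (\ref{eq:pt2}) by Taylor's formula, since $r$ and $\bar r$ are centered given the $\psi_i$.

Let $H$ be the $L^2$ distance between square roots of densities. Comparing the joint laws of $(\psi,y)$ gives $H(p_g,p_{g'})\le C\|g-g'\|_2$. Lemma \ref{lem:exp} gives $H(p_f,p_{f+\bar r})\le C\sigma^2\tau_D$ and $\E H^2(p_f,p_{f+r})\le C(\sigma^2\epsilon_D^2+\sigma^4\tau_D^2)$. The three remaining bounds follow, because $H^2$ is convex and subadditive over products, and the $L^1$ distance is at most $2H$. \hfill$\Box$

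\subsection*{Proof of Proposition \ref{prop:main}(i)}

Set $\cE(g)=\Delta(g)+\|g-f\|_2^2$.

\begin{lemma}\label{lem:stab}
Assume (H1) and (H2). There are $c_0,\eta_0\in(0,1)$, an open ball $U\subset\Theta$ centered at $\theta_0$ and an almost surely finite $N_0$ such that the following holds for $N\ge N_0$.
\begin{itemize}
\item[(a)] If $\|g-f\|_2\le\eta_0$, then $-CI\preceq\nabla^2\ell_g\preceq-c_0I$ on $U$, $\ell_g(\theta_0)\ge\ell_f(\theta_0)-c_0$, and $\ell_g\le\ell_f(\theta_0)-3c_0$ on $\Theta\setminus U$. In particular $\hat\theta_g\in U$.
\item[(b)] For every $g$ with $\|g-f\|_2<\infty$,
\begin{align*}
\nabla\ell_g(\theta)\cdot(\theta-\hat\theta)&\le-c_0|\theta-\hat\theta|^2+C|\theta-\hat\theta|\,\cE(g)&&\text{on }U,\\
\ell_g(\theta)&\le\ell_f(\theta_0)-3c_0+C\cE(g)&&\text{on }\Theta\setminus U.
\end{align*}
\end{itemize}
Moreover, almost surely, $\hat\theta\to\theta_0$ and
\begin{equation}\label{eq:ratio}
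\max_{i\le N}\big|\log\{p_f(y_i;\hat\theta)/p_0(y_i)\}\big|\to0.
\end{equation}
\end{lemma}

\begin{proof}
We claim that for $\|g-f\|_2\le1$ and $|\alpha|\le2$,
\begin{equation}\label{eq:score}
|\partial_\theta^\alpha\log p_g(y;\theta)-\partial_\theta^\alpha\log p_f(y;\theta)|\le Cb(y)^C\min\Big\{1,\frac{\Delta(g)}{\sqrt{p_f(y;\theta)}}\Big\}.
\end{equation}
By (\ref{eq:logp}) and (\ref{eq:mom}), each term on the left is bounded by $Cb(y)^C$, and so are the ratios $S_g^R/S_g^1$. For $\alpha=0$, we use $|\log(S_g^1/S_f^1)|\le2\Delta(g)/S_f^1$ when $\Delta(g)\le S_f^1/2$. For $|\alpha|=1,2$, the choice of $\mathcal R$ makes $\partial_\theta^\alpha\log p_g$ a polynomial in the ratios $S_g^R/S_g^1$ with bounded coefficients, and
\[
\Big|\frac{S_g^R}{S_g^1}-\frac{S_f^R}{S_f^1}\Big|\le\Big(1+\frac{S_g^R}{S_g^1}\Big)\frac{\Delta(g)}{S_f^1}.
\]
This proves (\ref{eq:score}).

By (H1), $p_0$ has moments of all orders. By the uniform law of large numbers, $\ell_f$ and its first two derivatives converge almost surely, uniformly on $\Theta$. By (H2), the limit has its unique maximum at $\theta_0$, with a negative definite Hessian. For $\|g-f\|_2\le\eta_0$, the right side of (\ref{eq:score}) is at most $Cb(y)^C\min\{1,\eta_0e^{Cb(y)}\}$. This function is free of $g$ and $\theta$, and its expectation tends to zero with $\eta_0$. Choosing $U$, then $c_0$, then $\eta_0$ small enough, we obtain (a) from the law of large numbers.

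By (a) and the law of the iterated logarithm, $|\hat\theta-\theta_0|\le|\nabla\ell_f(\theta_0)|/c_0=o(N^{-1/3})$ almost surely. Also $\max_ib(y_i)=o(N^{1/3})$ almost surely, and $|\nabla_\theta\log p_f|\le Cb(y)$. This gives (\ref{eq:ratio}). Since $\nabla\ell_f(\hat\theta)=0$, (\ref{eq:score}) and (\ref{eq:ratio}) imply, for large $N$ and all $g$ with $\|g-f\|_2\le\eta_0$,
\[
|\nabla\ell_g(\hat\theta)|\le C\Delta(g)\,\frac1N\sum_{i=1}^N\frac{b(y_i)^C}{\sqrt{p_0(y_i)}}.
\]
The average does not involve $g$. It converges to $\int b^C\sqrt{p_0}\,dy$, which is finite by the Cauchy--Schwarz inequality. Together with (a), this proves (b) when $\|g-f\|_2\le\eta_0$. Otherwise $\cE(g)\ge\eta_0^2$, while $\ell_g\le C$ and, by (\ref{eq:mom}), $|\nabla\ell_g|\le C(1+\|g-f\|_2^2)$. Then (b) holds after enlarging $C$.
\end{proof}

If $\|g-f\|_2\le\eta_0$, then $\hat\theta_g\in U$ and $\nabla\ell_g(\hat\theta_g)=0$, so (b) gives $|\hat\theta_g-\hat\theta|\le C\cE(g)$. Since $\Theta$ is bounded, $|\hat\theta_g-\hat\theta|\le C\min\{1,\cE(g)\}$ for every $g$. By Lemma \ref{lem:exp}(a), this is at most $C\|g-f\|_2$. For $g=m_D+\bar r$ we use (\ref{eq:Delta}) and $\|g-f\|_2^2\le\|e_D\|_2^2+\sigma^2\tau_D$. \hfill$\Box$

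\subsection*{Proof of Proposition \ref{prop:main}(ii)}

Put $\kappa=\sigma\epsilon_D$. We need a lower and an upper bound on the complete likelihood. The first follows the variational argument of \citet{SKF08} for Gaussian process regression. The additional penalty $NA^*A$ below exploits the fact that the $\psi_i$ are not observed.

\begin{lemma}\label{lem:lower}
Assume (H1), $e_D\in\cH_K$, and that the $y_i$ are independent with density $p_f(\cdot\,;\theta_0)$. Let $\Gamma=1+\gamma_{N,D}+C_\eta(N\kappa^2)^\eta$. For $x>0$, with probability at least $1-C_1/x^2$,
\[
\log\frac{p(\by;\theta_0)}{p_D(\by;\theta_0)}\le\frac{\|e_D\|_K^2}{2\sigma^2}+C_1\Gamma+x\sqrt\Gamma.
\]
Here $C_1$ depends only on $n$ and $\se$. The constant $C_\eta$ does not depend on the emulator, and depends on $f$ only through its growth bound.
\end{lemma}

\begin{proof}
Take $A$ at $\theta_0$. By Lemma \ref{lem:exp}(b), $(|y|^2-\sum_j\partial_{y_j}^2)^kA$ is bounded for every $k$. The $j$th eigenvalue of this Hermite operator is of order $j^{1/n}$, so the singular values $a_j$ of $A$ decrease faster than any power of $j$.

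Choose $u$ attaining $\gamma_{N,D}$ within $1$. Let $B=u\sigma^{-2}I+NA^*A$ and $L=\log\det(I+\sigma^2T_D^{1/2}BT_D^{1/2})$. For non-negative trace class operators, $\det(I+B_1+B_2)\le\det(I+B_1)\det(I+B_2)$. With $\log(1+x)\le x^\eta/\eta$, this gives
\[
L\le\log\det(I+uT_D)+\sum_j\log(1+N\kappa^2a_j^2)\le\log\det(I+uT_D)+C_\eta(N\kappa^2)^\eta\le\Gamma.
\]
Let $r'$ have density $\exp\{L/2-\langle r,Br\rangle/2\}$ with respect to the law of $r$. It is centered Gaussian, with squared Cameron--Martin norm $\sigma^{-2}\|k\|_K^2+\langle k,Bk\rangle$ on $\cH_D$. Hence $\E|r'(\psi)|^2\le\sigma^2V_u(\psi)$. Its Kullback--Leibler divergence from the law of $r$ equals $(L-\E\langle r',Br'\rangle)/2$ and is non-negative, so $N\E\|Ar'\|^2\le L$.

Let $\Pi'$ be the law of $f+r'$. As $r'$ is centered, the Cameron--Martin formula gives $\KL(\Pi'\|\Pi)\le\|e_D\|_K^2/(2\sigma^2)+L/2$. By Jensen's inequality,
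\[
\log\frac{p(\by;\theta_0)}{p_D(\by;\theta_0)}\le\KL(\Pi'\|\Pi)+\sum_{i=1}^N\E_{r'}[-X_{r'}(y_i)].
\]
The terms of the sum are independent. By Lemma \ref{lem:exp}(c), in which $\int-X_h\,p_f\ge0$, the mean and the variance of the sum are at most $C(L+3N\sigma^4\int V_u^2\pi_{\theta_0})\le C\Gamma$. Chebyshev's inequality concludes.
\end{proof}

The second bound is a local estimate of the integral of \citet{S87}.

\begin{lemma}\label{lem:sup}
For $N$ larger than a constant, all $g$, all $\theta'\in\Theta$ and all Borel sets $E$,
\[
\int_E\ \sup_{\theta\in\Theta,\ |\theta-\theta'|\le N^{-1/2}}e^{N\ell_g(\theta)}\,d\by\le C\Big(\int_Ee^{N\ell_g(\theta')}\,d\by\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $x_i=y_i-g(\psi_i)$. The complete data density $\prod_i\pi_\theta(\psi_i)\varphi_\theta(x_i)$ is an exponential family that does not involve $g$. Its sufficient statistic is $\mathbf S=\sum_i(\psi_i,\psi_i\psi_i^\top,|x_i|^2)$, and its natural parameter is Lipschitz on $\Theta$. The log-ratio of its values at $\theta$ and $\theta'$ is affine in $\mathbf S$, with non-positive mean under $\theta'$. It is therefore at most $W=CN^{-1/2}|\mathbf S-\E_{\theta'}\mathbf S|$. The summands of $\mathbf S$ are uniformly sub-exponential, so $\E_{\theta'}e^{2W}\le C$ for large $N$. The left side is at most $\E_{\theta'}[\mathbf 1_Ee^W]$, and we apply the Cauchy--Schwarz inequality.
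\end{proof}

Since $\Theta$ is bounded, we may assume that $\delta_D$ is smaller than any given constant. As $\|e_D\|_2\le\epsilon_D\|e_D\|_K$, (\ref{eq:Delta}) then gives $\int\cE\,d\Pi\le C\delta_D$, and hence $\Pi(\|F-f\|_2\le\eta_0)\ge1/2$. Let $x=|\hat\theta_D-\hat\theta|$ and
\[
d\hat\Pi(F)=e^{N\ell_F(\hat\theta_D)}\,d\Pi(F)/p_D(\by;\hat\theta_D).
\]

\emph{Step 1: for large $N$, $x\le C\int\cE\,d\hat\Pi$.} The derivatives of $p_F$ in $\theta$ are bounded uniformly in $F$, so we may differentiate under the integral defining $p_D$. If $\hat\theta_D\in U$, we get $\int\nabla\ell_F(\hat\theta_D)\,d\hat\Pi=0$, and the claim follows by integrating the first inequality of Lemma \ref{lem:stab}(b). Suppose that $\hat\theta_D\notin U$. By $\KL(\hat\Pi\|\Pi)\ge0$ and Lemma \ref{lem:stab}(a),
\[
N\int\ell_F(\hat\theta_D)\,d\hat\Pi\ge\log p_D(\by;\hat\theta_D)\ge\log p_D(\by;\theta_0)\ge N\{\ell_f(\theta_0)-c_0\}-\log2.
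\]
The second inequality of Lemma \ref{lem:stab}(b) gives $c_0\le C\int\cE\,d\hat\Pi$, and the claim follows because $x$ is bounded.

\emph{Step 2: concentration.} The covariance operator of $r$ has norm $\kappa^2$. Hence a $1$-Lipschitz function of $r$ exceeds its mean by $a$ with probability at most $e^{-a^2/(2\kappa^2)}$ \citep{B98}. Define
\[
\Xi(F)=\frac{c}{\kappa^2}\max\Big\{\Delta(F)-\int\Delta\,d\Pi,\ \ \|F-f\|_2-\int\|F-f\|_2\,d\Pi,\ \ 0\Big\}^2.
\]
By Lemma \ref{lem:exp}(a), $\int e^\Xi d\Pi\le C$ for small $c$. Moreover $\cE\le C(\delta_D+\kappa\sqrt\Xi+\kappa^2\Xi)$. With $\bar\Xi=\int\Xi\,d\hat\Pi$, Step 1 and the boundedness of $x$ give
\begin{equation}\label{eq:x}
x\le C\big(\delta_D+\kappa\,\bar\Xi^{1/2}\big).
\end{equation}

\emph{Step 3: change of measure.} This step is in the spirit of \citet{Z06}. Let
\[
\Sigma=\int e^{\Xi(F)}\sup_{\theta\in\Theta}\frac{e^{N\ell_F(\theta)}/p(\by;\theta_0)}{(1+\sqrt N|\theta-\theta_0|)^{q+1}}\,d\Pi(F).
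\]
Cover $\Theta$ by balls of radius $N^{-1/2}$ centered on a maximal $N^{-1/2}$-separated set. The sum of $(1+\sqrt N|\theta'-\theta_0|)^{-q-1}$ over the centers $\theta'$ is bounded. Since $\Xi$ does not depend on the data, Lemma \ref{lem:sup} gives $\E\Sigma\le C$. By Jensen's inequality and $p_D(\by;\hat\theta_D)\ge p_D(\by;\theta_0)$,
\[
\bar\Xi\le\log\int e^\Xi d\hat\Pi\le\log\Sigma+(q+1)\log(1+\sqrt N|\hat\theta_D-\theta_0|)+\log\frac{p(\by;\theta_0)}{p_D(\by;\theta_0)}.
\]
Now $\sqrt N|\hat\theta-\theta_0|=O_P(1)$, $1+\sqrt Nx\le(1+\sqrt N\kappa)(1+x/\kappa)$ and $\log(1+\sqrt N\kappa)\le C\Gamma$. Lemma \ref{lem:lower} thus gives
\[
\bar\Xi\le\frac{\|e_D\|_K^2}{2\sigma^2}+O_P(\Gamma)+(q+1)\frac x\kappa.
\]
Inserting this in (\ref{eq:x}), we get $x\le C\delta_D+O_P(\kappa\sqrt\Gamma)+C\sqrt{\kappa x}$. Since $C\sqrt{\kappa x}\le x/2+C^2\kappa/2$ and $\kappa\le\delta_D$, the stated bound follows. For the particular case, $u=0$ gives $\gamma_{N,D}\le CN\sigma^4\tau_D^2$. \hfill$\Box$

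\subsection*{Proof of Proposition \ref{prop:rate}}

Part (i) follows from Propositions \ref{prop:design} and \ref{prop:main} with $\eta=d/(4\nu+d)$, since $\|e_D\|_K\le\|f\|_K$ and $\epsilon_D^2\le C/n_D\le C\sigma^2$.

For (ii), let $\partial$ be the derivative in the first coordinate of $\mu$. For $\|h\|_\infty\le1$, differentiate $a\mapsto\partial\ell_{f+ah}(\hat\theta)$ twice and use (\ref{eq:mom}). For large $N$ and all such $h$, this gives
\begin{equation}\label{eq:lin}
\Big|\partial\ell_{f+h}(\hat\theta)-\int W_N\cdot h\,d\psi\Big|\le C\|h\|_\infty^2,\qquad
W_N(\psi)=\frac1N\sum_{i=1}^N\frac{\beta(y_i,\psi,\hat\theta)}{p_f(y_i;\hat\theta)},
\end{equation}
where
\[
\beta(y,\psi,\theta)=-\nabla\varphi_\theta(y-f(\psi))\,\pi_\theta(\psi)\,\{\partial\log\pi_\theta(\psi)-\partial\log p_f(y;\theta)\}.
\]
The function $\beta$ is continuous, and $|\beta|\le Ce^{-c|y|^2}$ for $\psi$ in a compact set. By (\ref{eq:ratio}) and the uniform law of large numbers, $W_N$ converges almost surely, uniformly on compact sets, to
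\[
W(\psi)=\int\beta(y,\psi,\theta_0)\,dy=-\pi_{\theta_0}(\psi)\,\nabla\Psi(f(\psi)),\qquad
\Psi(x)=\int\varphi_{\theta_0}(y-x)\,\partial\log p_f(y;\theta_0)\,dy.
\]

Let $\mathcal V\subset\R^n$ be the space of vectors whose coordinates agree at equal times. Suppose that $W(\psi)\perp\mathcal V$ for all $\psi$. Then $\Psi(f(\R^d))$ is an interval of critical values of the smooth function $\Psi|_{\mathcal V}$, hence a single point by Sard's theorem. The first diagonal entry of the Fisher information equals $\int\Psi(f(\psi))\,\partial\pi_{\theta_0}(\psi)\,d\psi$ and would vanish, contrary to (H2). So there are a cube $Q$ and a unit vector $v\in\mathcal V$ such that $W_N\cdot v\ge c$ on $Q$ for all large $N$.

We now use the classical bump construction \citep[see][]{N88}. Cut $Q$ into $m^d$ equal cubes, with $m=\lceil(2n_D)^{1/d}\rceil$. At least half of them have no design point in their interior. In each of these, place a rescaled copy of a fixed smooth non-negative bump, multiplied by $am^{-s}v$, and let $h$ be the sum. The supports are disjoint, so $\|h\|_{H^k}\le Cam^{k-s}$ for integers $k$, and $\|h\|_K\le Ca$ by interpolation. For a small constant $a$ we have $\|h\|_K\le1$, $\|h\|_\infty\le\eta_0$ and, by (\ref{eq:lin}),
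\[
\partial\ell_{f+h}(\hat\theta)\ge cam^{-s}-Ca^2m^{-2s}\ge cam^{-s}/2.
\]
Finally, Lemma \ref{lem:stab}(a) gives $|\nabla\ell_{f+h}(\hat\theta)|\le C|\hat\theta_{f+h}-\hat\theta|$. \hfill$\Box$

\subsection*{Proof of Proposition \ref{prop:threshold}}

Assumption (H1) is clear. The law of the second measurement determines $\se$. Convolution with a Gaussian density is injective on finite signed measures, so the first measurement then determines the law of $|\psi|$. This law gives $\E\psi^2=\mu^2+\Omega$ and $\E\psi^4=3(\E\psi^2)^2-2\mu^4$, hence $(\mu,\Omega)$ since $\mu>0$. Likewise, if a directional derivative of $p_f$ at $\theta_0$ vanishes identically, then so do successively the derivatives of $\se^2$, of the law of $|\psi|$, and of $(\mu^2+\Omega,\mu^4)$. The direction is then zero, and (H2) holds.

Under the conditions of (i), $n_D\to\infty$ and Proposition \ref{prop:rate} gives $|\hat\theta_D-\hat\theta|=O_P(n_D^{-1}+(N\sigma^{10}/n_D^6)^{1/6})$. This proves (i).

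For (ii), set $J=(N\sigma^4)^{1/3}$. The assumption reads $n_D^2/\sigma^2=o(J)$. It implies $J\to\infty$, $n_D=o(J)$ and $N=o(J^5)$. Let $\omega<1/2$, $\theta_1=(1,\omega^2,1)$ and $\Theta'=[1/2,2]^3$. From now on, constants depend on $\omega$ only when so indicated. We show that, with probability tending to one,
\begin{equation}\label{eq:goal}
\log\frac{p_D(\by;\theta_1)}{p(\by;\theta_0)}\ge-C\sqrt\omega\,J,\qquad
\sup_{\theta\in\Theta'}\log\frac{p_D(\by;\theta)}{p(\by;\theta_0)}\le-cJ.
\end{equation}
This proves (ii) as soon as $C\sqrt\omega<c$.

\medskip
\emph{Step 1: a function $f_1$ with $f_1=f$ on $D$, $p_{f_1}(\cdot\,;\theta_1)=p_0$ and $\|f_1\|_K^2\le C_\omega n_D^2$.}
Under $\theta_0$, the density of $e^{-\psi^2}$ at the point $e^{-z^2}$, $z>0$, is at least $ce^{z^2/2}/z\ge c$. Its quantile function $\mathsf Q$ is thus a Lipschitz increasing bijection of $[0,1]$.

For $a,a'\in[0,1]$, let $Z_{a,a'}$ follow the path $a\to0\to1\to a'$, with speed at each level equal to the number of times the path crosses that level. The time spent in any set of levels equals its length. Hence $Z_{a,a'}$ is a $3$-Lipschitz map of $[0,1]$ which preserves Lebesgue measure and goes from $a$ to $a'$.

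The design cuts $\R$ into $n_D+1$ intervals $I$. Let $G_I$ be the distribution function of $\pi_{\theta_1}$ conditioned on $I$. Put $f_1(t_2,\cdot)=0$ and $f_1(t_1,\cdot)=\mathsf Q\circ Z_{a,a'}\circ G_I$ on $I$. We choose $a$ and $a'$ so that $f_1=f$ at the finite ends of $I$ and $f_1\to0$ at infinite ends. Conditionally on each $I$, the law of $f_1(\psi)$ under $\theta_1$ is the law of $f(\psi)$ under $\theta_0$. Hence $p_{f_1}(\cdot\,;\theta_1)=p_0$.

The design points are $1/n_D$-separated and lie in $[-Cn_D,Cn_D]$. Each $I$ therefore contains an interval of length $1/(2n_D)$ on which $\pi_{\theta_1}\ge c_\omega\sup_I\pi_{\theta_1}$. It follows that $G_I'\le C_\omega n_D$, and $\int_I|f_1'|^2\le C\sup G_I'\le C_\omega n_D$. Also $|f_1|\le1$ everywhere, and $|f_1|\le CG_I$ or $|f_1|\le C(1-G_I)$ on the two unbounded intervals, so $\int|f_1|^2\le Cn_D$. Summing over $I$ gives the bound on $\|f_1\|_K^2$. Since $m_D$ is also the interpolant of $f_1$, we have $\|f_1-m_D\|_K^2/\sigma^2=o(J)$.

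\medskip
\emph{Step 2: the first bound in (\ref{eq:goal}).}
We apply Lemma \ref{lem:lower} to $(f_1,\theta_1)$ in the variable $z=(\psi-1)/\omega$, with weight $\rho(z)=e^{-|z|}/2$. The random effect is now standard Gaussian and $|f_1|\le1$. The kernel is $e^{-\omega|z-z'|}$, and its squared norm is $(2\omega)^{-1}\int(k'^2+\omega^2k^2)$. Its spectral density satisfies
\[
\frac{2\omega}{\omega^2+\zeta^2}\le\frac{2\omega}{1+\zeta^2}+\frac{2}{\omega(1+\zeta^2)^2}.
\]
The two terms on the right are multiples of Mat\'ern spectral densities with $s=1$ and $s=2$. By (\ref{eq:logdet}) and the determinant inequality used in Lemma \ref{lem:lower},
\[
\log\det(I+uT_D)\le C(\omega u)^{1/2}+C(u/\omega)^{1/4}.
\]
On a unit interval $Q$ containing $z$, we have $k(z)^2\le\|k\|_{L^2(Q)}^2+2\|k\|_{L^2(Q)}\|k'\|_{L^2(Q)}$. Hence $V_u(z)\le Ce^{|z|}(1/u+\sqrt{\omega/u})$. Taking $u=J^2$ and recalling that $N\sigma^4=J^3$, we get $\gamma_{N,D}\le C\sqrt\omega J+o(J)$. With $\eta=1/10$, we have $(N\kappa^2)^\eta\le CN^{1/10}=o(J)$. Lemma \ref{lem:lower} with $x=J^{1/4}$ gives the claim.

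\medskip
\emph{Step 3: a small ball estimate.}
Write $F(t_2,\cdot)=\sigma r_0$, where $r_0$ is the Ornstein--Uhlenbeck process conditioned to vanish on $D$. Let $Y=\int_0^1\min(r_0^2,1)\,d\psi$ and $m=\lceil J\rceil$. For $a\in(0,1)$, consider the points $x_j=(j+a)/m$, $0\le j<m$. All but at most $2n_D$ of them are at distance at least $1/m$ from $D$. At such a point, by the Markov property, the variance of $r_0(x_j)$ given the previous values is at least $\tanh(1/m)\ge1/(2m)$. The conditional probability that $r_0(x_j)^2\ge1/m$ is thus bounded below, and the conditional expectation of $\exp\{-m\min(r_0(x_j)^2,1)\}$ is at most $e^{-c}$. By Jensen's inequality,
\[
\E e^{-m^2Y}\le\int_0^1\E\exp\Big\{-m\sum_j\min(r_0(x_j)^2,1)\Big\}\,da\le e^{-c(m-2n_D)}.
\]
By Markov's inequality, there is $c_1>0$ such that $\Pi(Y\le c_1/J)\le e^{-c_1J}$ for large $N$.

\medskip
\emph{Step 4: the second bound in (\ref{eq:goal}).}
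Let $\bar Z=N^{-1}\sum_i\operatorname{sign}(y_{i2}y_{i3})$, and let $\Phi$ be the standard Gaussian distribution function. In the model with regression function $F$ and parameter $\theta\in\Theta'$, the mean of $\bar Z$ is
\[
\int\{2\Phi(\sigma r_0/\se)-1\}^2\,\pi_\theta\,d\psi\ge c\sigma^2Y.
\]
If $Y>c_1/J$, this mean is at least $2c_2\sigma^2/J$ for some $c_2>0$. Let $E=\{\bar Z\le c_2\sigma^2/J\}$. Since $N\sigma^4/J^2=J$, Hoeffding's inequality shows that $E$ has probability at most $e^{-c_2^2J/2}$ in such a model. Under the true model $\bar Z$ is centered, and $E$ has probability at least $1-e^{-c_2^2J/2}$. We cover $\Theta'$ by $CN^{3/2}$ balls of radius $N^{-1/2}$ and apply Lemma \ref{lem:sup} on $\Theta'$ for each $F$. With Step 3, this yields
\[
\E\Big[\mathbf 1_E\sup_{\theta\in\Theta'}\frac{p_D(\by;\theta)}{p(\by;\theta_0)}\Big]\le CN^{3/2}\big(e^{-c_1J}+e^{-c_2^2J/4}\big).
\]
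As $N=o(J^5)$, Markov's inequality completes the proof of (\ref{eq:goal}). \hfill$\Box$

\end{document}
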